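# Short Proofs for the Factorized Privacy Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The Saibot data search platform of Huang, Liu, Alabi, Castro Fernandez and Wu is built on the Factorized Privacy Mechanism (FPM), which publishes noisy sums of monomials for each join key. Its main theorem is that FPM is $(\epsilon,\delta)$-differentially private. The existing proof bounds the sensitivity by a multinomial expansion and then imports the classical Gaussian mechanism theorem.

We prove the theorem from the definition of privacy, with the original constants, using one inner product, Bernoulli's inequality and one Gaussian integral. We also give a short proof of the accompanying confidence bound for linear regression, including its rates for unions and joins. The printed statement of that bound needs two corrections, and we show that both are necessary.

## 1 Introduction

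A data search platform helps a requester find tables that improve a model when joined or unioned with the training data. One search may fit thousands of models, so charging a privacy budget for every fit is impractical. Saibot [1] has each data owner run FPM once and computes all later fits from the output. The privacy of the platform therefore rests on one statement, [1, Theorem 5]: FPM is $(\epsilon,\delta)$-DP.

Checking that statement currently takes two calculations. The first bounds the sensitivity by inserting multinomial coefficients and resumming [1, Appendix A; 2]. The second justifies the noise level $\sqrt{2\ln(1.25/\delta)}\,\Delta/\epsilon$ through a tail analysis of the privacy loss [3, Theorem A.1].

Both can be shortened. If monomials are listed with repetition, the first calculation is the distributive law. If Bernoulli's inequality is applied to the ratio of the two output densities, the second amounts to completing a square.

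This note contributes the following:

- A complete proof that FPM is private, for every order, any number of features, both unions and joins, and all $\epsilon,\delta\in(0,1]$. It invokes no result about privacy (Section 3).
- A short proof of the other theorem about FPM in [1], the confidence bound for the regression slope. The same estimates give the rates for unions and joins (Section 4).

**Note:** The ingredients are known, and Section 5 credits them. Appendix A proves the join bound, and Appendix B explains the two corrections.

## 2 Private Monomial Statistics

### 2.1 Data and Privacy Primer

**Data Model.** A relation $R$ is a list of $n$ tuples $(a,x)$. The key $a$ lies in a finite public domain, and the feature vector $x\in\mathbb R^m$ satisfies $\|x\|\le B$, where $B>0$. All norms are Euclidean. A relation used only for unions is treated as having a single key.

**Differential Privacy.** We use bounded DP, as adopted in [1]: two relations are *neighbours* if one is obtained from the other by replacing a tuple. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
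$$\Pr[\mathcal M(R)\in S]-e^\epsilon\Pr[\mathcal M(R')\in S]\le\delta$$
for all neighbours $R,R'$ and all measurable sets $S$.

### 2.2 The Mechanism

Fix an order $k\ge1$ and a budget $\epsilon,\delta\in(0,1]$. Define
$$
\omega_i=\begin{cases}4&i\text{ odd},\\ 2&i\text{ even},\ m\ge2,\\ 1&i\text{ even},\ m=1,\end{cases}
\qquad
\Delta_\cup^2=\sum_{i=1}^k\omega_iB^{2i},
\qquad
\Delta_{\bowtie}^2=\max\Big\{\Delta_\cup^2,\ 2\sum_{i=0}^kB^{2i}\Big\}.
$$

FPM [1, Algorithm 1] forms a vector $q(R)$ with one entry for each key and each monomial. The entry is the sum of that monomial over the tuples with that key.

- For joins, it uses the monomials of orders $0,\dots,k$ and sets $\Delta=\Delta_{\bowtie}$.
- For unions, it uses orders $1,\dots,k$ and sets $\Delta=\Delta_\cup$. The count $n$ is released exactly. Neighbours have the same count, so it does not affect privacy.

The output is $q(R)+\mathcal N(0,\sigma^2I)$, where
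$$\sigma=\Delta\sqrt L/\epsilon,\qquad L=2\ln(1.25/\delta).$$

## 3 Privacy of the Factorized Mechanism

### 3.1 The Main Theorem

**Theorem 1** ([1, Theorem 5]). *FPM is $(\epsilon,\delta)$-DP.*

*Proof.* Let $R'$ be $R$ with $(a,x)$ replaced by $(b,y)$, and put $h=q(R')-q(R)$.

**The mean moves by at most $\Delta$.** Let $x^{\otimes i}$ list the $m^i$ ordered products $x_{j_1}\cdots x_{j_i}$, with $x^{\otimes0}=1$. By the distributive law, $\langle x^{\otimes i},y^{\otimes i}\rangle=\langle x,y\rangle^i$. This list contains every monomial of order $i$, and different keys occupy disjoint coordinates. So the order-$i$ part of $h$ has squared norm at most
$$
\|x\|^{2i}+\|y\|^{2i}-2\cdot\mathbf 1[a=b]\,\langle x,y\rangle^i. \tag{1}
$$
If $a\ne b$, this is at most $2B^{2i}$. If $a=b$, it vanishes for $i=0$ and is at most $\omega_iB^{2i}$ for $i\ge1$. Indeed, $\langle x,y\rangle^i$ is always at least $-B^{2i}$ and is nonnegative for even $i$. For even $i$ and $m=1$, (1) equals $(x^i-y^i)^2$ with $x^i,y^i\in[0,B^i]$. Summing over $i$ gives $\|h\|\le\Delta$.

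**The noise hides the move.** Translate $q(R)$ to $0$, so that the outputs on $R$ and $R'$ have Gaussian densities $P$ and $Q$ centred at $0$ and $h$. Put $\lambda=L/\epsilon$. Bernoulli's inequality gives $t-1\le t^{1+\lambda}/(1+\lambda)$ for $t\ge0$. Take $t=P/(e^\epsilon Q)$, multiply by $e^\epsilon Q$ and integrate. For every $S$,
$$
\int_S(P-e^\epsilon Q)\ \le\ \frac{e^{-\lambda\epsilon}}{1+\lambda}\int P^{1+\lambda}Q^{-\lambda}
\ =\ \frac1{1+\lambda}\exp\Big(-\lambda\epsilon+\frac{\lambda(1+\lambda)\|h\|^2}{2\sigma^2}\Big). \tag{2}
$$
The equality comes from completing the square:
$$(1+\lambda)\|z\|^2-\lambda\|z-h\|^2=\|z+\lambda h\|^2-\lambda(1+\lambda)\|h\|^2.$$
Since $\|h\|^2/\sigma^2\le\epsilon^2/L$, the exponent in (2) is at most $(\epsilon-L)/2$. Also $e^{-L/2}=\delta/1.25$ and $\lambda\ge2\ln1.25>0.4$. Hence (2) is at most $\sqrt e\,\delta/(1.25\cdot1.4)<\delta$. ∎

**Remark.** For even $k$, the maximum in $\Delta_{\bowtie}$ is unnecessary. In that case $1+t+\dots+t^k>0$ for all real $t$, so summing (1) gives $\|h\|^2\le2\sum_{i=0}^kB^{2i}$ whether or not the key changes. Equality holds when $x=y=(B,0,\dots,0)$ and $a\ne b$.

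### 3.2 Comparison with Other Proofs

**Sensitivity.** Both [1] and [2] index monomials by exponent vectors, attach multinomial weights, and remove the weights again with the multinomial theorem. In [1], joins then need a second calculation. Expression (1) needs no weights and covers unions and joins together.

**Noise Calibration.** In [1] this step is a citation. Three standard arguments could supply it.

- The textbook proof [3] estimates a one-dimensional Gaussian tail, solves the resulting inequality for the constant, and reaches higher dimensions by a change of basis. It is stated for $\epsilon<1$, whereas the default in [1] is $\epsilon=1$.
- The exact analysis [4] expresses $\delta$ through two normal distribution functions and proves a monotonicity lemma. Recovering the constant $1.25$ then takes a further estimate.
- The usual Rényi argument [5, 6] gives (2) without the factor $1/(1+\lambda)$. With our $\lambda$ it yields $e^{\epsilon/2}\delta/1.25$, which exceeds $\delta$ once $\epsilon>2\ln1.25\approx0.45$.

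Bernoulli's inequality supplies the missing factor. The resulting argument works directly in any dimension and needs no tail estimate, no optimization, and no case split on $\epsilon$ or $\delta$.

## 4 A Closer Look at Linear Regression

### 4.1 The Slope on One Relation

Let $R$ consist of $n$ pairs $(x,y)$ with $x^2+y^2\le B^2$. Write $\mu_x,\mu_y,\mu_{xx},\mu_{xy}$ for the averages of $x,y,x^2,xy$. The variance, covariance and least-squares slope are
$$v=\mu_{xx}-\mu_x^2,\qquad w=\mu_{xy}-\mu_x\mu_y,\qquad \beta=w/v,$$
and we assume $v>0$. FPM for unions with $k=2$ adds independent $\mathcal N(0,\sigma^2/n^2)$ errors $\xi_x,\xi_y,\xi_{xx},\xi_{xy}$ to the four averages. A tilde marks a quantity computed from the noisy values.

**Definition** (Confidence Bound). For $0<p<1$, let
$$C(p)=\inf\{b:\Pr[|\tilde\beta-\beta|\le b]\ge1-p\}.$$

**Theorem 2** ([1, Theorem 4.1], corrected). *Suppose that $|\tilde v-v|\le B_1$ and $|\tilde w-w|\le B_2$ hold together with probability at least $1-p$. Put $\tau_j=B_j/v$. If $\tau_1<1$, then*
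$$C(p)\le\tau_2+\frac{\tau_1}{1-\tau_1}\,(|\beta|+\tau_2).$$
*One may take $B_1=B_2=\rho(1+2B+\rho)$ with $\rho=4\sigma\sqrt{\ln(2/p)}/n$. For $B\ge1$ and $\delta,p\le\frac12$, this choice gives*
$$\tau_1,\tau_2=O\!\left(\frac{B^4\ln(1/\delta)\ln(1/p)}{\epsilon^2\,n\,v}\right).$$

The last range includes the regime $B\to\infty$, $\delta,p\to0$ considered in [1]. Our wording differs from theirs in two places. We write $|\beta|$ for $\beta$, and we ask that the two error bounds hold together, as they do in the proof in [1]. Without either change the statement is false (Appendix B).

We use one standard tail bound. If $G\in\mathbb R^D$ has centred Gaussian coordinates of variance at most $s^2$, then for $r>0$,
$$\Pr\big[\|G\|>rs\sqrt D\big]\le\sqrt2\,e^{-r^2/4}. \tag{3}$$
This is Markov's inequality, since convexity gives $\mathbb E\,e^{\|G\|^2/(4s^2D)}\le\frac1D\sum_j\mathbb E\,e^{G_j^2/(4s^2)}\le\sqrt2$.

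*Proof of Theorem 2.* When both error bounds hold,
$$
\Big|\frac{\tilde w}{\tilde v}-\frac wv\Big|=\frac{|(\tilde w-w)-\beta(\tilde v-v)|}{\tilde v}\le\frac{B_2+|\beta|B_1}{v-B_1}. \tag{4}
$$
The right side is $(\tau_2+|\beta|\tau_1)/(1-\tau_1)$, which equals the claimed bound.

By (3) with $D=4$ and $r^2=4\ln(2/p)$, all four errors are at most $\rho$ in absolute value with probability at least $1-p$. On that event, for $z\in\{x,y\}$, the error in $\mu_{xz}-\mu_x\mu_z$ is
$$
|\xi_{xz}-\mu_x\xi_z-\mu_z\xi_x-\xi_x\xi_z|\le\rho(1+2B+\rho). \tag{5}
$$

For the rate, let $H=B^2\sqrt{\ln(1/\delta)\ln(1/p)}/\epsilon$, so that $H\ge B\ln2$. Since $\Delta^2\le6B^4$, we have $\rho=O(H/n)$ and $1+2B+\rho=O(H)$. Their product is $O(H^2/n)$. ∎

### 4.2 Unions and Joins

**Unions.** Suppose $K$ relations of size $n$ are released independently with the same $\sigma$. The errors in the pooled averages have variance $\sigma^2/(Kn^2)$. The proof above applies with $\rho/\sqrt K$ in place of $\rho$, so $B_1$ and $B_2$ shrink by a factor of at least $\sqrt K$.

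**Joins.** Let $R_1[x,J]$ and $R_2[y,J]$ each have $n/d$ tuples for each of $d\ge2$ keys, with $|x|,|y|\le B$. Both are released independently by FPM for joins, with $k=2$ and the same budget.

Averages are now taken over $R_1\bowtie R_2$, and the private averages are divided by a noisy count. Put $\kappa=(n-1)/(d-1)$. The estimator of [1, Section 4.1] replaces $\mu_{xy}$ by $\kappa\mu_{xy}-(\kappa-1)\mu_x\mu_y$. Equivalently, it keeps $v$ and uses
$$w=\kappa(\mu_{xy}-\mu_x\mu_y).$$

**Proposition 3.** *Let $B\ge1$, $\delta,p\le\frac12$ and $\sigma\le n/d$. Put*
$$\eta=\frac{12\,\sigma\sqrt d\,\ln(22/p)}{n},\qquad \tau_1=\frac{12B^2\eta}{v},\qquad\tau_2=2\kappa\tau_1.$$
*If $\tau_1<1$, the bound on $C(p)$ in Theorem 2 holds for the join. Moreover,*
$$
\tau_1=O\!\left(\frac{B^4\sqrt{d\ln(1/\delta)}\,\ln(1/p)}{\epsilon\,n\,v}\right),\qquad
\tau_2=O\!\left(\frac{B^4\sqrt{\ln(1/\delta)}\,\ln(1/p)}{\epsilon\sqrt d\,v}\right).
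$$

The proof, in Appendix A, reuses (3), (4) and (5). These rates are at most $O(\sqrt d)$ and $O(n/\sqrt d)$ times the rate in Theorem 2, as claimed in [1]. The hypothesis $\sigma\le n/d$ replaces their assumption that the noise in each count is $o(n/d)$.

**Scope.** Appendix D of [1] also discusses random centred data and outlines an extension to several features. Neither is part of their theorem, and we do not treat them.

## 5 Related Works

**Factorized Privacy.** The mechanism, both theorems, the join estimator and the target rates are due to Huang et al. [1]. We keep their distinctions by parity and by change of key. Estimate (5) is essentially the calculation in their Lemma D.1.

**Sensitivity of Moments.** The closest earlier work is by Kulkarni et al. [2]. They obtain (1) for a single key through the multinomial theorem, and they sum over orders before maximizing, as our remark does. The ordered-product form is the standard feature map of the polynomial kernel [10]. Kalinin, Upadhyay and Lampert [11] study the joint sensitivity of first and second moments.

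**Gaussian Noise.** The integral in (2) is the familiar Rényi divergence calculation for Gaussians [5, 6]. The inequality in (2) is a slightly weaker form of the conversion of Canonne, Kamath and Steinke [7, Proposition 12]; see also Asoodeh et al. [8]. Our observation is that this weaker form is just Bernoulli's inequality, and that with $\lambda=L/\epsilon$ it gives the classical constant for all $\epsilon,\delta\in(0,1]$.

**Private Regression.** The identity in (4) is the scalar case of Wang's perturbation formula [9, Lemma 4]. It replaces the separate estimates of the numerator and the reciprocal in [1].

## 6 Conclusions

The privacy of FPM follows, with its original constants, from the inner product (1) and the density comparison (2). Its regression guarantees on a single relation, a union and a join follow from the three elementary estimates (3), (4) and (5).

## A Confidence Bound for Joins

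*Proof of Proposition 3.*

**Every join aggregate is an inner product.** Let $a_i,b_l\in[-1,1]^d$ list the per-key averages of $(x/B)^i$ in $R_1$ and of $(y/B)^l$ in $R_2$. The sum of $x^iy^l$ over the join is $B^{i+l}(n^2/d)M_{il}$, where
$$M_{il}=\langle a_i,b_l\rangle/d,\qquad |M_{il}|\le1,\qquad M_{00}=1.$$
FPM replaces $a_i$ and $b_l$ by $a_i+\xi_i$ and $b_l+\zeta_l$. The noise coordinates are independent centred Gaussians with standard deviation at most $s=\sigma d/n\le1$. Dropping subscripts,
$$d\,(\tilde M-M)=\langle a,\zeta\rangle+\langle\xi,b+\zeta\rangle.$$

Put $r^2=4\ln(22/p)$. By (3), applied conditionally on $\zeta$ in the last case, each of
$$|\langle a,\zeta\rangle|\le rs\sqrt d,\qquad\|\zeta\|\le rs\sqrt d,\qquad|\langle\xi,b+\zeta\rangle|\le rs\|b+\zeta\|$$
fails with probability at most $\sqrt2\,p/22<p/15$. So with probability at least $1-p$, all three hold for each of the five monomials $1,x,y,x^2,xy$. On that event,
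$$|\tilde M-M|\le rs(2+rs)/\sqrt d\le3r^2s/\sqrt d=\eta.$$

**From aggregates to the slope.** Since $v\le B^2$, the hypothesis $\tau_1<1$ gives $\eta<1/12$. Applying (4) to the ratio $M_{il}/M_{00}$ gives
$$|\tilde M_{il}/\tilde M_{00}-M_{il}|\le2\eta/(1-\eta)\le3\eta.$$
These ratios are the private averages for the variables $x/B$ and $y/B$. Apply (5) to those variables, with $\rho=3\eta$ and with $1$ in place of $B$, and then rescale. The errors in $v$ and in $\mu_{xy}-\mu_x\mu_y$ are at most
$$3\eta(3+3\eta)B^2\le12B^2\eta=:B_1.$$
Hence $|\tilde w-w|\le\kappa B_1$.

The analysis in [1] computes $\kappa$ from the estimate $n\tilde M_{00}^{1/2}$ of $n$. This changes $\kappa$ by at most $n\eta/(d-1)\le2\kappa\eta$. The factor it multiplies has absolute value at most $B^2+B_1\le2B^2$, so the extra error is at most $\kappa B_1$. In both versions, therefore, $|\tilde w-w|\le B_2:=2\kappa B_1$.

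Now (4) bounds $C(p)$. The rates follow from $\Delta^2\le6B^4$ and $\kappa\le2n/d$. ∎

## B The Two Corrections

**The absolute value.** Take $y=-2x$ in every tuple, and take $B_1=B_2$ as in the proof in [1], with $n$ large enough that $\tau_1<1$. With $\beta=-2$ in place of $|\beta|$, the bound equals $-\tau_1/(1-\tau_1)$. This is negative, whereas $C(p)\ge0$.

**The common event.** Suppose $B_1$ and $B_2$ are instead read as the separate exact $(1-p)$ quantiles of $|\tilde v-v|$ and $|\tilde w-w|$. They still satisfy the rate in Theorem 2, because they are at most $\rho(1+2B+\rho)$. For $p<\frac12$, a union bound gives the slope inequality for $C(2p)$. It does not hold for $C(p)$ at every $p$, as the following example shows.

Let half of the tuples be $(B,0)$ and half be $(-B,0)$, so that $v=B^2$ and $\beta=0$. Choose an even $n\ge\Delta\sqrt L$ and set $\epsilon=\Delta\sqrt L/n$. The four errors are then standard normal, and
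$$\tilde v=v+\xi_{xx}-\xi_x^2,\qquad\tilde w=\xi_{xy}-\xi_x\xi_y.$$
The claimed bound is $t=B_2/(v-B_1)$.

Given $\xi_x$ and $\xi_{xx}$, the variable $\tilde w$ is $\mathcal N(0,1+\xi_x^2)$. Put $g=(1+\xi_x^2)^{-1/2}$. As $p\to1$, both $B_1$ and $B_2$ tend to $0$, and dominated convergence gives
$$
\frac{\Pr[|\tilde\beta|\le t]}{1-p}
=\frac{\Pr[|\tilde w|\le t|\tilde v|]}{\Pr[|\tilde w|\le B_2]}
\longrightarrow\frac{\mathbb E[g|\tilde v|]}{v\,\mathbb E g}
=1+\frac{2\,\mathbb E[g\max(-\tilde v,0)]-\mathbb E[g\xi_x^2]}{v\,\mathbb E g}.
$$
In the last numerator, the first expectation tends to $0$ as $B\to\infty$, while the second is a fixed positive number. For large $B$ the limit is therefore below $1$, so $C(p)>t$ when $p$ is close to $1$.

We leave open whether the separate-quantile reading holds for small $p$. The proof in [1] does not address that reading.
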